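# How many projections does a deepest regression functional need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The deepest projection regression functional has asymptotic breakdown point $1/2$ (Zuo (2018b)). Its definition inspects the residuals along every direction of $\mathbb R^p$, whereas an approximate algorithm inspects finitely many. This article determines the best breakdown point that $N$ directions can support at the standard normal regression model.

We allow any unfitness function that is computed from the $N$ projections at the candidate fit and vanishes when the residuals are conditionally symmetric. The directions are fixed in advance, and bias is measured at the worst deepest point. If $p\to\infty$ and $N$ grows faster than every power of $p$, the best breakdown point $\varepsilon^*$ satisfies
$$
\frac{\varepsilon^*}{1-\varepsilon^*}\sim E\sin\Big(\min\Big\{\frac{2\log N}{\pi\sqrt p}\,|Z|,\ \frac\pi2\Big\}\Big),\qquad Z\sim N(0,1).
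$$
No choice of the univariate regression functional can exceed this value, and a new depth functional attains it. For example, a breakdown point of $1/3$ takes $\exp\{(\kappa+o(1))\sqrt p\}$ directions, with $\kappa\approx1.18$.

The upper bound persists for deterministic algorithms that choose their directions adaptively and try any finite number of candidates, provided they see the distribution only through projected medians.

**Key words and phrases:** projection regression depth, breakdown point, maximum bias, ridge functions, entire functions of exponential type.

**Running title:** Breakdown with finitely many projections.

## 1 Introduction

Let a response $y\in\mathbb R$ and a carrier $x\in\mathbb R^p$ be related by
$$
y=x'\beta_0+e, \tag{1}
$$
where $\beta_0$ is unknown and the error $e$ is symmetric and independent of $x$. Depth methods estimate $\beta_0$ by looking for a fit whose residuals show no trend along any projection $x'v$ of the carrier.

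The regression depth of Rousseeuw and Hubert (1999) (RH99) leads in this way to a functional with asymptotic breakdown point (ABP) $1/3$ (Van Aelst and Rousseeuw (2000)). The projection regression depth of Zuo (2018a) modifies the P-estimates of Maronna and Yohai (1993) (MY93). Zuo (2018b) (Z18b) showed that its deepest functional $T^*$, when built on the median, has ABP $1/2$ and, at spherical models, a maximum bias (MB) within a factor two of the least possible.

These guarantees use all directions. Indeed, the proof in Z18b tests a bad candidate along the direction of its own error. The approximate algorithms of Z18b and Zuo (2019) use only finitely many. On the other hand, $T^*$ leaves the univariate functional free, and one need not combine the projections by taking a maximum. How much robustness can the best use of $N$ projections provide?

Finite sets of directions have been studied for location depth by Dyckerhoff (2004), Cuesta-Albertos and Nieto-Reyes (2008), and Nagy, Dyckerhoff and Mozharovskyi (2020). The closest work is that of Briend, Lugosi and Oliveira (2023), on isotropic log-concave laws. They show that the random Tukey depth needs exponentially many directions to approximate intermediate depths, while $O(p\log p)$ directions locate the median of a halfspace symmetric law. These results concern particular approximation rules. They do not limit what another rule could achieve under contamination.

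This article has three objectives, all at the standard normal model and for the class of functionals defined in Section 2 or the algorithms defined in Section 4. The first is the best ABP for superpolynomial $N$, with its sharp constant. The second is the order of the best MB under small contamination. The third is to show that adaptive evaluation of projected medians cannot exceed the same breakdown bound.

Several ingredients are borrowed. Hiding a change of parameter inside a contamination goes back to Huber (1964). Counting the dimensions that ridge functions occupy in each degree is familiar in approximation theory (see Maiorov (1999)). Daniely, Linial and Shalev-Shwartz (2014) obtained lower bounds for learning halfspaces, up to powers of a logarithm, by averaging over rotations and bounding the derivative of a Legendre series. Our construction uses power series in a kernel space, as in Shalev-Shwartz, Shamir and Sridharan (2011), and random features, as in Rahimi and Recht (2008). What makes the two bounds meet here is that both are governed by the conformal map of the disc onto a strip.

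Section 2 defines the functionals. Section 3 treats their ABP and MB, and Section 4 treats adaptive computation. Section 5 lists what remains open.

## 2 Maximum depth functionals on finitely many directions

Write $F_{\beta_0}$ for the law of $(y,x)$ in (1) when $x\sim N(0,I_p)$ and $e\sim N(0,1)$. Let $F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G$, and put
$$
\bar\varepsilon=\varepsilon/(1-\varepsilon).
$$
The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\operatorname{sgn}0=0$.

For a law $P$ of $(y,x)$, a candidate $\beta$ and $v\in\mathbb S^{p-1}$, let $r=y-x'\beta$. The *projection* $P_{(v,\beta)}$ is the law of $(r,x'v)$. Given an equivariant univariate regression functional $T$ and a scale functional $S$, the functional $T^*$ minimizes
$$
\mathrm{UF}(\beta;P)=\sup_{\|v\|=1}|T(P_{(v,\beta)})|\big/S(P_y). \tag{2}
$$
The standard choice of $T$ is $\operatorname{Med}_{x'v\ne0}(r/x'v)$. The denominator does not affect the minimizer.

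Call $P$ *symmetric about* $\beta$ if $(r,x)$ and $(-r,x)$ have the same law. For a finite set $V\subset\mathbb S^{p-1}$, a nonnegative function $U(\beta;P)$ is an *unfitness function on* $V$ if

**(U1)** $U(\beta;P)=\Psi\big((P_{(v,\beta)})_{v\in V}\big)$ for some map $\Psi$;

**(U2)** $U(\beta;P)=0$ whenever $P$ is symmetric about $\beta$.

The induced depth is $1/(1+U)$. A *deepest point* is a limit of a sequence along which $U(\cdot\,;P)$ tends to its infimum. In particular, every minimizer is a deepest point. Define
$$
\mathrm{MB}(\varepsilon;U)=\sup_G\ \sup\{\|\beta-\beta_0\|:\ \beta\text{ is a deepest point at }F_{\beta_0}(\varepsilon,G)\},
$$
with the value $\infty$ if some $G$ leaves no deepest point. By (U1), this does not depend on $\beta_0$, so we take $\beta_0=0$. The ABP and its best value are
$$
\varepsilon^*(U)=\inf\{\varepsilon:\mathrm{MB}(\varepsilon;U)=\infty\},\qquad
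\varepsilon^*_{N,p}=\sup_{|V|\le N}\ \sup_{U\text{ on }V}\varepsilon^*(U).
$$

We now define the unfitness function that will attain this value asymptotically. Let
$$
\mathcal G_V=\Big\{g(x)=\sum_{v\in V}\lambda_v\operatorname{sgn}(x'v):\ \lambda_v\in\mathbb R,\ \sup_{x\in\mathbb R^p}|g(x)|\le1\Big\}.
$$
Let $\mathcal H_V$ consist of the functions
$$
h(r,x)=\operatorname{sgn}(r)\sum_{j=1}^p\mathbf 1\{|r|\in I_j\}\,g_j(x),
$$
where $g_j\in\mathcal G_V$ and the $I_j$ are disjoint, possibly empty, intervals. Put
$$
U_V(\beta;P)=\inf\Big\{s\ge0:\ \sup_{h\in\mathcal H_V}E_P\big[h(r,x)\mathbf 1\{|r|>s\}\big]\le P(|r|\le s)\Big\}. \tag{3}
$$
The class $\mathcal H_V$ is closed under multiplication by $\mathbf 1\{|r|>s\}$. Hence the supremum in (3) is nonincreasing in $s$, and the inequality holds for every $s>U_V(\beta;P)$.

Each expectation in (3) is a linear combination of expectations under the projections, and each $h$ is odd in $r$. Thus $U_V$ satisfies (U1) and (U2). Its set of deepest points is regression and scale equivariant.

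**Remarks 2.1**

(I) The restriction of (2) to $V$ is equivalent to $\max_{v\in V}|T(P_{(v,\beta)})|$. This is an unfitness function for *every* $T$ allowed in Z18b, because equivariance under $y\mapsto-y$ forces $T=0$ at a symmetric projection. The class also contains the restriction to $V$ of the criterion of MY93 and, at laws with a density, that of RH99.

(II) Suppose that $P$ has a positive density and that only the functions $\pm\operatorname{sgn}(r)\operatorname{sgn}(x'v)$ are admitted in (3). Then $U_V$ reduces to $\max_{v\in V}|\operatorname{Med}(r\operatorname{sgn}(x'v))|$. The strength of (3) comes from combinations that are bounded by one although $\sum|\lambda_v|$ is very large.

(III) Condition (U2) is the property behind the Fisher consistency of $T^*$, and it cannot be omitted. The least median of squares (Rousseeuw (1984)) violates it and has ABP $1/2$ without using any direction. Its MB, however, has order $\sqrt\varepsilon$ rather than $\varepsilon$ (see Martin, Yohai and Zamar (1989)). ∎

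## 3 Robustness attainable with $N$ directions

Throughout, $Z$ is standard normal and $c$ is a positive absolute constant that may change from line to line. Set
$$
\nu=\frac2\pi\log N,\qquad \tau=\frac{\nu}{\sqrt p},\qquad
\rho(\tau)=E\sin\big(\min\{\tau|Z|,\pi/2\}\big).
$$
The function $\rho$ is continuous and increases strictly from $0$ to $1$. Also, $\rho(\tau)\sim\tau\sqrt{2/\pi}$ as $\tau\to0$.

### 3.1 Asymptotic breakdown point

**Proposition 3.1** If $p\to\infty$ and $\log N/\log p\to\infty$, then
$$
\frac{\varepsilon^*_{N,p}}{1-\varepsilon^*_{N,p}}=(1+o(1))\,\rho(\tau).
$$
The same formula holds for $\varepsilon^*(U_V)$, for suitable sets $V$ of at most $N$ directions.

The proof rests on four lemmas. The first two construct the contamination, and the last two analyze $U_V$.

Let $\omega=x/\|x\|$, whose law is the uniform probability $\sigma$ on $\mathbb S^{p-1}$. Once a unit vector $u$ is given, we write $Z=u'x$ and $W=u'\omega$. We use two classical facts.

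*Funk–Hecke and Laplace formulas* (Atkinson and Han (2012), Chapter 2). For a spherical harmonic $Y$ of degree $k$ and any unit vector $u$,
$$
E[Y(\omega)\mid u'\omega=t]=Y(u)\,E\big(t+i\xi\sqrt{1-t^2}\big)^k. \tag{4}
$$
Here $\xi$ is a coordinate of a uniform point of $\mathbb S^{p-2}$. Its density is at most $\sqrt p\,(1-\xi^2)^{(p-4)/2}$, and $Ee^{a|\xi|}\le2e^{a^2/(2(p-1))}$.

*Inequality of Duffin and Schaeffer (1937).* Let $\phi$ be entire, with $|\phi(z)|=O(e^{|z|})$, and suppose that $\phi$ maps $\mathbb R$ into $[-1,1]$. Then $(\phi')^2+\phi^2\le1$ on $\mathbb R$.

In that case $\arcsin\phi$ is 1-Lipschitz. Since $|\sin a-\sin b|\le2\sin(|a-b|/2)$ for $a,b\in[-\pi/2,\pi/2]$, we obtain
$$
|\phi'(0)|\le1,\qquad \tfrac12|\phi(s)-\phi(-s)|\le\sin(\min\{s,\pi/2\})\quad(s\ge0). \tag{5}
$$

Let $\mathcal B_V$ be the set of real $f\in L^\infty(\sigma)$ with $\|f\|_\infty\le1$ that are orthogonal, in every degree, to all spherical harmonics vanishing on $V$. By (4), every sum $\sum_{v\in V}f_v(\omega'v)$ of bounded ridge functions has this orthogonality property.

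**Lemma 3.1** Let $p\ge10$ and $N\ge2$. To each $V$ with $|V|\le N$ one can assign a unit vector $u$ with the following properties. For every $f\in\mathcal B_V$, the function $\bar f(t)=E[f(\omega)\mid W=t]$ has a continuous version on $(-1,1)$. Moreover,
$$
\Omega_V(t):=\sup_{f\in\mathcal B_V}\tfrac12|\bar f(t)-\bar f(-t)|\le1
$$
satisfies

(i) $\Omega_V(t)\le c\nu|t|$ if $\log N\le\sqrt p$;

(ii) $a_{N,p}:=\sup_{|V|\le N}E\,\Omega_V(W)\le(1+o(1))\rho(\tau)$ as $p,N\to\infty$.

**Proof:** *Choice of $u$.* Within the harmonics of degree $k$, let $\mathcal E_k$ be the orthogonal complement of those vanishing on $V$. Then $\dim\mathcal E_k\le N$. Let $Q_k$ be the sum of the squares of an orthonormal basis of $\mathcal E_k$, so that $\int Q_k\,d\sigma\le N$. Since $\sum_{k\ge0}1/((k+1)(k+2))=1$, some $u$ satisfies
$$
\sum_{k\ge0}\frac{Q_k(u)}{(k+1)(k+2)}\le N.
$$
Fix this $u$. For $f\in\mathcal B_V$, the component $f_k$ of degree $k$ lies in $\mathcal E_k$ and has $L^2$ norm at most one. Hence $|f_k(u)|\le Q_k(u)^{1/2}\le2(k+1)\sqrt N$.

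*An analytic function.* Put $H(z)=\sum_kf_k(u)z^k$. For $|z|<1$,
$$
|H(z)|\le\frac{2\sqrt N}{(1-|z|)^2},\qquad |H'(z)|\le\frac{4\sqrt N}{(1-|z|)^3}. \tag{6}
$$
For real $z$, $H(z)$ is the Poisson integral of $f$ at the point $zu$, and so $H(z)\in[-1,1]$.

Fix $\theta\in(0,1)$. On the strip $|\operatorname{Im}w|\le\pi/4$ we have $|\tanh w|\le1$. Thus $H(\theta\tanh w)$ is bounded by $2\sqrt N(1-\theta)^{-2}$ on the strip and by one on the real axis. The three lines theorem, applied to each half of the strip, gives
$$
|H(z)|\le\exp\big\{(\nu+c_\theta)\,|\operatorname{Im}\operatorname{artanh}(z/\theta)|\big\},\qquad |z|<\theta, \tag{7}
$$
where $c_\theta=(4/\pi)\log(2(1-\theta)^{-2})$.

Taking $\theta=3/4$ yields $|H(z)|\le e^{c\nu|\operatorname{Im}z|}$ for $|z|\le1/2$. Cauchy's estimate on circles of radius $1/(20\nu)<1/8$ then gives
$$
|H(z)|+\nu^{-1}|H'(z)|\le c\,e^{c\nu|\operatorname{Im}z|},\qquad |z|\le3/8. \tag{8}
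$$

*Recovering $\bar f$.* If $z=s+i\xi\sqrt{1-t^2}$ with $|s|\le|t|<1$, then $1-|z|\ge(1-t^2)(1-\xi^2)/2$. The bound on $f_k(u)$ therefore allows us to sum (4) over $k$, uniformly on compact subsets of $(-1,1)$. This gives the continuous version
$$
\bar f(t)=E\,H\big(t+i\xi\sqrt{1-t^2}\big). \tag{9}
$$
Consequently,
$$
\tfrac12\big(\bar f(t)-\bar f(-t)\big)=\frac t2\int_{-1}^1E\,H'\big(tw+i\xi\sqrt{1-t^2}\big)\,dw. \tag{10}
$$
As a supremum of continuous functions, $\Omega_V$ is measurable.

Let $|t|\le1/4$. On the event $|\xi|\le1/4$, the bound (8) applies in (9) and (10). By (6) and the density of $\xi$, the complementary event contributes at most
$$
c\sqrt{Np}\,(15/16)^{p/2} \tag{11}
$$
to each expectation.

*Part (i).* If $\log N\le\sqrt p$, both (11) and $Ee^{c\nu|\xi|}$ are bounded. So (10) proves the claim for $|t|\le1/4$. For larger $|t|$, use $\Omega_V\le1$.

*Part (ii).* It suffices to consider a sequence of sets $V$ along which $\tau\to\tau_0\in[0,\infty]$. If $\tau_0=\infty$, use $\Omega_V\le1$. So let $\tau_0<\infty$, and take any $f_p\in\mathcal B_V$, with associated series $H_p$.

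Since $\nu\to\infty$, (7) shows that the functions $H_p(z/\nu)$ are eventually bounded on each compact set. It also shows that $\limsup|H_p(z/\nu)|\le e^{|\operatorname{Im}z|/\theta}$ for every $\theta<1$. By Montel's theorem, every subsequence has a further subsequence along which these functions converge locally uniformly, with their derivatives, to an entire $\psi$ satisfying $|\psi(z)|\le e^{|\operatorname{Im}z|}$. Define
$$
\phi(z)=E\,\psi(z+i\tau_0Z).
$$
This function is entire and is $O(e^{|z|})$.

Now $\nu\xi$ converges in law to $\tau_0Z$, its exponential moments of each order stay bounded, and (11) tends to zero. By (8), we may pass to the limit in (9) and (10). For every real $s$, with $s\neq0$ in the second formula,
$$
\bar f_p(s/\sqrt p)\to\phi(\tau_0s),\qquad
\frac{\bar f_p(s/\sqrt p)-\bar f_p(-s/\sqrt p)}{2\tau s}\to\frac12\int_{-1}^1\phi'(\tau_0sw)\,dw.
$$
If $\tau_0>0$, the first limit shows that $\phi$ maps $\mathbb R$ into $[-1,1]$. If $\tau_0=0$, the same holds because $\phi=\psi$. Apply (5). As the $f_p$ and the subsequence were arbitrary,
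$$
\limsup\frac{\Omega_V(s/\sqrt p)}{\sin(\min\{\tau|s|,\pi/2\})}\le1\qquad(s\ne0).
$$

The density of $\sqrt p\,W$ converges to $\varphi(s)$ and is at most $ce^{-s^2/4}$. The reverse Fatou lemma now gives (ii). For domination, use $\Omega_V\le1$ when $\tau_0>0$, and $\Omega_V(s/\sqrt p)/\tau\le c|s|$, from (i), when $\tau_0=0$. ∎

**Lemma 3.2** Let $V$ and $u$ be as in Lemma 3.1, let $\eta>0$, and put $\beta=-\eta u$. Suppose that
$$
\bar\varepsilon>E\big[(2\Phi(\eta|Z|)-1)\,\Omega_V(W)\big]. \tag{12}
$$
Then there is a $G$ with a density such that $P=F_0(\varepsilon,G)$ has the same projections $P_{(v,\beta)}$, $v\in V$, as a law symmetric about $\beta$. Hence $\mathrm{MB}(\varepsilon;U)\ge\eta$ for every unfitness function $U$ on $V$.

**Proof:** Work in the coordinates $(r,x)$, and let $\mu$ be the product of Lebesgue measure and $N(0,I_p)$. The $\mu$-density of $F_0$ is $\varphi(r-\eta Z)$. Its odd part in $r$ is
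$$
D(r,Z)=\tfrac12\{\varphi(r-\eta Z)-\varphi(r+\eta Z)\},
$$
which is also odd in $Z$.

Let $\mathcal N$ be the closed subspace of those $\chi\in L^1(\mu)$ for which the signed measure $\chi\mu$ has zero image under $(r,x)\mapsto(r,x'v)$, for every $v\in V$. By the Hahn–Banach theorem,
$$
\inf_{\chi\in\mathcal N}\|D-\chi\|_1=\sup\Big\{\int Df\,d\mu:\ f\in\mathcal N^\perp,\ \|f\|_\infty\le1\Big\}.
$$
Take such an $f$. If a spherical harmonic $Y$ vanishes on $V$, then (4) shows that $b(r,\|x\|)Y(\omega)\in\mathcal N$ for every integrable $b$. Hence $\int f(r,R\omega)Y(\omega)\,d\sigma=0$ for almost every $(r,R)$. Countably many $Y$ suffice, so $f(r,R\,\cdot)\in\mathcal B_V$ for almost every $(r,R)$.

We have $Z=\|x\|W$, where $W$ is symmetric and independent of $\|x\|$. Since $D$ is odd in $Z$, conditioning on $\|x\|$ and $W$ gives
$$
\int Df\,d\mu\le E\Big[\Omega_V(W)\int|D(r,Z)|\,dr\Big]=E\big[(2\Phi(\eta|Z|)-1)\Omega_V(W)\big].
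$$
By (12), some $\chi\in\mathcal N$ has $d:=\|D-\chi\|_1<\bar\varepsilon$. The space $\mathcal N$ is invariant under $r\mapsto-r$, so we may replace $\chi$ by its odd part without increasing $d$.

Let $\varepsilon G$ have the $\mu$-density
$$
2(1-\varepsilon)(D-\chi)^-+\{\varepsilon-(1-\varepsilon)d\}\,\varphi(r),
$$
where $a^-=\max\{-a,0\}$. This function is nonnegative, has integral $\varepsilon$, and has odd part $-(1-\varepsilon)(D-\chi)$. The density of $P$ therefore has odd part $(1-\varepsilon)\chi\in\mathcal N$.

Thus $P$ and its symmetrization about $\beta$ have the same projections at $\beta$ along $V$. By (U1) and (U2), $U(\beta;P)=0$, so $\beta$ is a deepest point. ∎

For the opposite bound, define
$$
A_V(\beta)=\sup_{h\in\mathcal H_V}E_{F_0}h(y-x'\beta,x).
$$

**Lemma 3.3** Let $\varepsilon<1/2$, define $s_0$ by $2\Phi(s_0)-1=\bar\varepsilon$, and let $P=F_0(\varepsilon,G)$ for any $G$. Then $U_V(0;P)\le s_0$. Moreover, $U_V(\beta;P)<s$ implies
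$$
A_V(\beta)\le\bar\varepsilon+2\Big\{2\Phi\Big(\frac{s}{\sqrt{1+\|\beta\|^2}}\Big)-1\Big\}. \tag{13}
$$
In particular, $\mathrm{MB}(\varepsilon;U_V)<\infty$ if $\bar\varepsilon<\liminf_{\|\beta\|\to\infty}A_V(\beta)$.

**Proof:** At $\beta=0$, the symmetry of $F_0$ bounds the supremum in (3) by $\varepsilon$. Also, $P(|r|\le s_0)\ge(1-\varepsilon)\bar\varepsilon=\varepsilon$. This proves the first claim.

Suppose that $U_V(\beta;P)<s$. Put $b=F_0(|r|\le s)$, which is the term in braces in (13). Since $|h|\le1$, the inequality in (3) gives
$$
(1-\varepsilon)(E_{F_0}h-b)-\varepsilon G(|r|>s)\le(1-\varepsilon)b+\varepsilon G(|r|\le s)
$$
for all $h\in\mathcal H_V$. Rearranging gives (13).

For the last claim, take $s=s_0+1$. By (13), every minimizing sequence eventually lies in a ball that does not depend on $G$. ∎

It remains to choose $V$ so that $A_V$ is large. The extremal function for (7) suggests approximating
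$$
q_m(t)=\sin\big(m\operatorname{artanh}(\theta t)\big),\qquad -1\le t\le1.
$$

**Lemma 3.4** Fix $\theta\in(0,1)$. For all $p\ge p_0(\theta)$ and every integer $1\le M<p$, there is a set $V$ with $|V|\le p^5e^{\pi M/2}$ and the following property. For every unit vector $u$ and every $m\in\{0,\dots,M\}$, some $g_{u,m}\in\mathcal G_V$ satisfies
$$
\sup_{x\ne0}\big|g_{u,m}(x)-q_m(u'x/\|x\|)\big|\le3/\sqrt p.
$$

**Proof:** *An integral representation.* Write $q_m(t)=\sum_{k\text{ odd}}b_kt^k$. On the unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$, so $|\sin(m\operatorname{artanh}z)|\le e^{\pi m/4}$. Parseval's identity gives $\sum b_k^2\theta^{-2k}\le e^{\pi m/2}$.

For unit vectors $\omega_1,\omega_2$, the classical arcsine identity reads
$$
\int\operatorname{sgn}(\omega_1'v)\operatorname{sgn}(\omega_2'v)\,d\sigma(v)=\frac2\pi\arcsin(\omega_1'\omega_2)=\sum_{k\text{ odd}}\alpha_k(\omega_1'\omega_2)^k,
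$$
with $\alpha_k\ge2/(\pi k^2)$. Thus the correspondence between $\operatorname{sgn}(\omega'\,\cdot)\in L^2(\sigma)$ and $(\sqrt{\alpha_k}\,\omega^{\otimes k})_{k\text{ odd}}$ preserves inner products. It extends to an isometry of the closed linear spans.

Now $q_m(u'\omega)$ is the inner product of the latter vector with $(b_k\alpha_k^{-1/2}u^{\otimes k})_{k\text{ odd}}$. Projecting on the span and applying the isometry, we obtain $\lambda=\lambda_{u,m}\in L^2(\sigma)$ such that, for every unit vector $\omega$,
$$
q_m(u'\omega)=\int\lambda(v)\operatorname{sgn}(\omega'v)\,d\sigma(v),\qquad
\|\lambda\|_2^2\le\sum_{k\text{ odd}}\frac{b_k^2}{\alpha_k}\le C_\theta e^{\pi M/2}.
$$
Here $C_\theta=(\pi/2)\sup_kk^2\theta^{2k}$.

*Sampling.* Draw a block of $n=\lceil p^{7/2}e^{\pi M/2}\rceil$ independent uniform directions $v_j$. As $\omega$ varies, the vector $(\operatorname{sgn}(\omega'v_j))_{j\le n}$ takes at most $\sum_{i\le p}2^i\binom ni\le(2n+1)^p$ values. Symmetrization and the maximal inequality for finitely many Rademacher sums give
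$$
E\sup_\omega\Big|\frac1n\sum_{j=1}^n\lambda(v_j)\operatorname{sgn}(\omega'v_j)-q_m(u'\omega)\Big|
\le2\|\lambda\|_2\sqrt{\frac{2\log\{2(2n+1)^p\}}{n}}=O_\theta(p^{-3/4}).
$$
The last step uses $\log n=O(p)$. For large $p$, a block therefore approximates a given pair $(u,m)$ to within $p^{-1/2}$ with probability at least $1/2$.

Take a $p^{-2}$-net of the sphere with at most $(3p^2)^p$ points, and draw $J=\lceil p^{5/4}\rceil$ independent blocks. For large $p$ we have $p(3p^2)^p2^{-J}<1$. Hence, for some outcome, each pair $(u,m)$ with $u$ in the net is approximated by at least one block. Let $V$ be the union of these blocks. Then $|V|\le Jn\le p^5e^{\pi M/2}$.

Dividing an approximant by $1+p^{-1/2}$ puts it in $\mathcal G_V$ and changes it by at most $p^{-1/2}$. Finally, $q_m$ has Lipschitz constant at most $p/(1-\theta^2)$. Passing from the net to an arbitrary $u$ therefore costs at most another $p^{-1/2}$. ∎

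**Proof of Proposition 3.1**

*Upper bound.* If $\bar\varepsilon>a_{N,p}$, then (12) holds for every $V$ with $|V|\le N$ and every $\eta$. By Lemma 3.2, every unfitness function on such a $V$ has infinite MB. Lemma 3.1(ii) gives the upper bound.

*Lower bound.* Passing to subsequences, assume that $\tau\to\tau_0$. The case $\tau_0=\infty$ follows from the finite cases by using fewer directions, since $\rho$ increases to one. So let $\tau_0<\infty$.

Fix $\theta\in(0,1)$, and apply Lemma 3.4 with $M=\lfloor(2/\pi)\log(N/p^5)\rfloor$. Then $M\sim\nu$ and $|V|\le N$. For $w>0$, put
$$
m(w)=\min\{M,\lfloor\pi\sqrt p/(2w)\rfloor\}.
$$
This function is monotone and takes at most $M+1\le p$ values. For any candidate $\beta=-\eta u$, the function
$$
h(r,x)=\operatorname{sgn}(r)\,g_{u,\,m(|r|/\eta)}(x)
$$
thus belongs to $\mathcal H_V$.

Replacing $g_{u,m}(x)$ by $q_m(W)$ changes $E_{F_0}h$ by at most $3/\sqrt p$ and makes it independent of $u$. Under $F_0$, we have $r/\eta=Z+e/\eta\to Z$ as $\eta\to\infty$. Bounded convergence gives
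$$
\liminf_{\|\beta\|\to\infty}A_V(\beta)\ge E\sin X_p-3/\sqrt p,\qquad X_p=m(|Z|)\operatorname{artanh}(\theta|W|).
$$

Now let $p\to\infty$, so that $\sqrt p\,W-Z\to0$ in probability.

If $\tau_0>0$, then $X_p$ converges in law to $\theta\min\{\tau_0|Z|,\pi/2\}$. Concavity of the sine on $[0,\pi/2]$ gives $\lim E\sin X_p\ge\theta\rho(\tau_0)$.

If $\tau_0=0$, then $\tau^{-1}\sin X_p$ converges in law to $\theta|Z|$. This sequence is bounded in $L^2$, because $X_p\le M|W|/(1-\theta^2)$ and $EW^2=1/p$. Hence $E\sin X_p\sim\theta\rho(\tau)$.

In both cases $3/\sqrt p=o(\rho(\tau))$. By Lemma 3.3,
$$
\frac{\varepsilon^*(U_V)}{1-\varepsilon^*(U_V)}\ge(\theta-o(1))\rho(\tau).
$$
Letting $\theta$ increase to one sufficiently slowly completes the proof. ∎

**Corollary 3.1** Fix $\varepsilon\in(0,1/2)$. As $p\to\infty$, the least $N$ with $\varepsilon^*_{N,p}\ge\varepsilon$ is
$$
\exp\{(\kappa(\varepsilon)+o(1))\sqrt p\},\qquad
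\kappa(\varepsilon)=\frac\pi2\,\rho^{-1}\Big(\frac{\varepsilon}{1-\varepsilon}\Big).
$$

**Proof:** The quantity $\varepsilon^*_{N,p}$ is nondecreasing in $N$, and $\rho$ is continuous and strictly increasing. Apply Proposition 3.1 with $\log N\sim(\kappa(\varepsilon)\pm\delta)\sqrt p$ for small $\delta>0$. ∎

| $\varepsilon$ | $0.10$ | $0.25$ | $1/3$ | $0.45$ |
|---|---|---|---|---|
| $\kappa(\varepsilon)$ | $0.22$ | $0.70$ | $1.18$ | $3.85$ |

*Table 1: Rounded values of the exponent in Corollary 3.1.*

**Remarks 3.1**

(I) In the range $\log p\ll\log N\ll\sqrt p$, the proposition reads
$$
\varepsilon^*_{N,p}\sim(2/\pi)^{3/2}\,\frac{\log N}{\sqrt p}.
$$

(II) The upper bound holds for any spherical $x$ with no atom at zero and any independent error with a symmetric density. In Lemma 3.2, use these laws in place of the normal ones and bound $\int|D|\,dr$ by one. The bound also survives the addition of an intercept, since $(r,v_0+x'v)$ is a function of $(r,x'v)$.

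(III) The contamination has a density, so the failure is not caused by ties or exact fits. All $N$ projections are exactly symmetric at a candidate arbitrarily far from the truth. This is why no change of $T$ can repair it. ∎

### 3.2 Maximum bias

Put $\ell=\min\{1,\log N/\sqrt p\}$. The next result covers polynomial $N$ as well. It also shows that $U_V$ keeps the linear bias of $T^*$.

**Proposition 3.2** There are absolute constants $c_1,c_2,p_0>0$ such that the following hold for $p\ge p_0$.

(i) If $N\ge2$, every unfitness function $U$ on at most $N$ directions satisfies $\varepsilon^*(U)\le c_2\ell$, and $\mathrm{MB}(\varepsilon;U)\ge c_1\varepsilon/\ell$ for all $\varepsilon\in(0,1)$.

(ii) If $N\ge p^6$, some $V$ with $|V|\le N$ satisfies $\mathrm{MB}(\varepsilon;U_V)\le c_2\varepsilon/\ell$ for all $\varepsilon\le c_1\ell$.

**Proof:** (i) Both $E|W|$ and $E|ZW|$ are at most $p^{-1/2}$. By Lemma 3.1(i) and $\Omega_V\le1$, the right side of (12) is at most $c\ell\min\{1,\eta\}$. Both claims follow from Lemma 3.2.

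(ii) Apply Lemma 3.4 with $\theta=1/2$ and $M=\lfloor\delta\ell\sqrt p\rfloor$, where $\delta\le1/(3\pi)$ is a small absolute constant. Then $|V|\le p^5N^{1/6}\le N$. Also, $M\to\infty$ as $p\to\infty$, uniformly in $N\ge p^6$.

For $\beta=-\eta u$, take $h=\operatorname{sgn}(r)g_{u,M}(x)$, and write $B=2\Phi(\eta|Z|)-1$. Then $E_{F_0}[\operatorname{sgn}r\mid x]=B\operatorname{sgn}Z$. We have $\sin a\ge a-a^3/6$ for $a\ge0$, and $t/2\le\operatorname{artanh}(t/2)\le t$ on $[0,1]$. Therefore
$$
A_V(\beta)\ge E\Big[B\Big(\frac{M|W|}2-\frac{M^3|W|^3}6-\frac3{\sqrt p}\Big)\Big].
$$

For the negative terms, use $B\le\min\{1,\eta\}(1+|Z|)$ and $EW^6\le15/p^3$. For the positive term, consider the event $\{|Z|\ge1,\ \|x\|^2\le4p\}$, whose probability exceeds $1/20$. On it, $B\ge\frac12\min\{1,\eta\}$ and $|W|\ge1/(2\sqrt p)$. It follows that
$$
A_V(\beta)\ge\min\{1,\eta\}\Big(\frac{M}{160\sqrt p}-\frac{2M^3}{p^{3/2}}-\frac6{\sqrt p}\Big)\ge c_3\ell\min\{1,\eta\} \tag{14}
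$$
for an absolute $c_3>0$, once $\delta$ is small and $p$ is large.

Let $s$ decrease to $s_0$ in Lemma 3.3. Along any minimizing sequence, $\limsup A_V(\beta)\le3\bar\varepsilon$. If $3\bar\varepsilon<c_3\ell$, then (14) shows that deepest points exist and have norm at most $3\bar\varepsilon/(c_3\ell)$. ∎

**Remarks 3.2**

(I) For $p\ge p_0$ and $N\ge p^6$, the best ABP therefore has order $\ell$. In particular, polynomially many directions give an ABP of order at most $(\log p)/\sqrt p$.

(II) The function $A_V$ increases with $V$. For superpolynomial $N$, one can spend half of the directions on each construction. A single functional then attains both Proposition 3.1 and the order in Proposition 3.2(ii). ∎

## 4 Computation with adaptively chosen directions

The approximate algorithm of Z18b has two main tuning parameters, the number of candidates and the number of directions. Remarks 4.1 there suggest that the first matters more. One might also hope to gain by comparing information across candidates, or by choosing each direction in the light of earlier values. Neither device overcomes the upper bound of Section 3.

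A *median procedure* is a deterministic rule that acts on the answers received so far. At each step it either stops and returns a vector, or selects $(\beta,v)$ and receives the exact value
$$
\operatorname{Med}_{x'v\ne0}\Big(\frac{y-x'\beta}{x'v}\Big).
$$
Random numbers drawn in advance count as part of the procedure. Conditions (U1) and (U2) are not imposed, and no convention about multiple deepest points is needed.

Recall from Lemma 3.1 that $a_{N,p}\le c\ell$, and that $a_{N,p}\le(1+o(1))\rho(\tau)$ as $p,N\to\infty$.

**Proposition 4.1** Let $p\ge10$ and $N\ge2$. Suppose that a median procedure, run at $F_0$, stops after finitely many steps and uses at most $N$ distinct directions. Let $\bar\varepsilon>a_{N,p}$. Then there is a unit vector $u$ such that, for every sufficiently large $\eta$ and a suitable $G$, the procedure receives the same answers at $F_{\eta u}(\varepsilon,G)$ as at $F_0$.

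Its error is therefore unbounded over $\beta_0$ and $G$. If it is regression equivariant, its ABP is at most $a_{N,p}/(1+a_{N,p})$.

**Proof:** Let $(\beta_i,v_i)$, $i\le K$, be the queries made at $F_0$. Let $V$ be their set of directions, and take $u$ from Lemma 3.1. Put
$$
\gamma_i=\beta_i-(\beta_i'v_i)v_i,\qquad h_i(y,x)=\operatorname{sgn}(y-x'\gamma_i)\operatorname{sgn}(x'v_i),\qquad h=(h_1,\dots,h_K)'.
$$
Under $F_0$, the variable $y-x'\gamma_i$ is centered normal and independent of $x'v_i$. So $E_{F_0}h=0$, and the $i$th answer is $-\beta_i'v_i$.

Any law $P$ with a positive density and $E_Ph=0$ gives these same answers. By induction, it also produces the same queries. We construct such a $P$ in two steps.

*Approximate cancellation.* By (4), a linear combination $g$ of the functions $\operatorname{sgn}(x'v)$, $v\in V$, with essential supremum norm at most one, restricts to an element of $\mathcal B_V$. Hence
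$$
E[g(x)\operatorname{sgn}Z]\le E\,\Omega_V(W)\le a_{N,p}.
$$
By the Hahn–Banach theorem, there is a function $d$ with $E|d(x)|<\bar\varepsilon$ and
$$
E[d(x)\operatorname{sgn}(x'v)]=E[\operatorname{sgn}(Z)\operatorname{sgn}(x'v)]\qquad(v\in V). \tag{15}
$$

Let $G_1$ be the finite measure whose $x$-marginal has density $(1-\varepsilon)|d(x)|$ with respect to $N(0,I_p)$, and under which $y$ given $x$ is $N(-\eta\operatorname{sgn}d(x),1)$. Its mass is $\varepsilon-b$, where $b>0$ does not depend on $\eta$. By dominated convergence and (15),
$$
w_\eta:=(1-\varepsilon)E_{F_{\eta u}}h+\int h\,dG_1\to0\qquad(\eta\to\infty).
$$

*Exact cancellation.* Put $\Sigma=E_{F_0}hh'$. If $\Sigma z=0$, then $z'h=0$ Lebesgue almost everywhere, and so $z'w_\eta=0$. Thus $w_\eta$ lies in the range of $\Sigma$. We can therefore choose $z_\eta\to0$ with $b\Sigma z_\eta=w_\eta$.

For large $\eta$, the measure $G_2=b(1-z_\eta'h)F_0$ is nonnegative. It has mass $b$, and $\int h\,dG_2=-w_\eta$. With $G=(G_1+G_2)/\varepsilon$, the law $P=F_{\eta u}(\varepsilon,G)$ has a positive density and satisfies $E_Ph=0$.

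The output thus stays fixed while the true parameter $\eta u$ tends to infinity. Under regression equivariance, shifting by $-\eta u$ gives infinite MB at $F_0$. ∎

**Remarks 4.1**

(I) The number of candidates does not enter the bound. With polynomially many directions in total, the ABP of a regression equivariant median procedure tends to zero as $p$ grows, however thoroughly it searches the parameter space.

(II) The proposition does not cover algorithms that read individual observations, for instance to form candidates or directions from subsets of $p$ points. Also, as always in the definition of MB, the contamination may depend on the procedure. Nothing is claimed about random directions drawn after $G$ has been fixed. ∎

## 5 Discussion and concluding remarks

With all directions available, the ABP $1/2$ of $T^*$ cannot be improved. With $N$ fixed directions, Proposition 3.1 gives the exact first-order limit of what any functional satisfying (U1) and (U2) can achieve at the normal model, for superpolynomial $N$. The ABP passes from $0$ to $1/2$ on the scale $\log N\asymp\sqrt p$, along the explicit curve $\rho/(1+\rho)$.

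The optimal functional $U_V$ combines the projections linearly before it takes a supremum. We do not claim that the restriction of (2) to $V$ attains the curve. Nor do we claim that $U_V$ is affine equivariant or easy to compute, since the resource counted here is the number of directions.

Three questions remain. The first is the sharp constant for polynomial $N$. The second is the sharp constant in the MB. The third is whether a median procedure can attain a fixed positive ABP with $\exp(O(\sqrt p))$ directions. Proposition 4.1 excludes $\exp(o(\sqrt p))$, but $U_V$ uses more of each projection than its median.
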